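# The Tradeoff Between Randomness, Capacity and Reliability in Randomized Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract: We determine how much reliability randomized network coding (RNC) can gain by transmitting below capacity when each node has limited randomness. We consider scalar linear codes on acyclic multicast networks in which every intermediate node draws its coefficients independently, from a distribution that depends only on its degrees and has at most σ ≥ 1 field symbols of entropy. Let the max-flow be at least R and the rate be Q, with 2 ≤ Q ≤ R. When broadcast edges and repeaters are allowed, the best exponent of the outage probability in the field size that can be guaranteed on all networks is exactly**

$$\min_{m\ge1}\left\{(m-1)\sigma+\left(\lceil R/m\rceil-Q+1\right)^+\right\}.$$

**The optimal scheme is nonconstructive in general. We give an explicit one for integer σ and Q > ⌈R/2⌉. In this range of rates, the exponent d = R − Q + 1 of fully random coding requires exactly d random symbols per node. On wireline networks without parallel edges, and for Q > ⌈√d⌉², it requires only Θ(√d).**

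## I. INTRODUCTION

Linear network coding attains the max-flow capacity of a multicast network [1][2]. Randomized network coding (RNC) [3] does so without coordination. A node with $n$ inputs and $t$ outputs draws $nt$ coefficients from a field of size $q$, and outage occurs with probability $O(1/q)$.

Chen and Kishore [4] call this scheme *exhaustive* RNC (E-RNC) and raise two tradeoffs. The first concerns nodes that generate fewer random coefficients. Their *limited* RNC draws $n$ coefficients and permutes them. The second concerns a source that transmits at a rate $Q$ below the max-flow $R$ to obtain a *reliability gain*, that is, a larger exponent of $1/q$ in the outage probability. They state a gain proportional to $\binom RQ$ for both schemes, but their derivation treats the failures of overlapping subnetworks as independent. For E-RNC, the upper bound of Balli, Yan and Zhang [5] and the lower bound of Guang and Fu [6] show that the exponent is

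$$d=R-Q+1 .$$

Those bounds assume full randomness at every node. Other work removes randomness by giving different nodes different rules, through identifiers [7] or precomputed coefficients [8]. Rank condensers [9][10] generate a matrix from one random symbol and preserve the rank of a fixed input except with probability $O(1/q)$. To our knowledge, the best exponent for a given amount of randomness per node has not been determined.

In this paper, we determine it for networks with broadcast edges and repeaters, both of which appear in [4]. The two tradeoffs turn out to be coupled. Nodes with little randomness occasionally draw the same matrix, and one such coincidence can remove half of the max-flow. Near capacity, lowering the rate therefore stops helping once $d$ reaches the number $\sigma$ of random symbols per node. For fixed $Q\ge2$ and $\sigma\ge1$, the best gain grows only like $2\sqrt{\sigma R}$, whereas that of E-RNC grows like $R$.

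Next, we ask whether this loss is caused by broadcasting alone. It persists in wireline networks, at a different scale: near capacity, the randomness needed to match E-RNC falls from $d$ symbols per node to $\Theta(\sqrt d)$.

Section II describes the model. Section III gives the exact tradeoff and an explicit scheme. Section IV treats wireline networks, and Section V concludes. The theorems are proved in the Appendix.

## II. SYSTEM DESCRIPTIONS

### A. Networks and Outage

We work over $\mathbb F_q$ with $q=2^u$. A network is finite and acyclic, with one source, a set $\mathcal I$ of intermediate nodes, and $D$ receivers. Nodes have numbered input and output ports. Each output port emits one edge, which carries one field symbol, and each input port hears one edge.

An edge may be heard by any number of ports, possibly several at the same node. This models a broadcast hyperedge or a tree of repeaters. A network is *wireline* if each edge is heard by at most one port and no two edges have the same origin and destination. The max-flow is at least $R$ if every receiver is joined to the source by $R$ edge-disjoint paths.

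The source holds $x\in\mathbb F_q^Q$ and sends the entries of $Gx$ on its edges, for some matrix $G$. An intermediate node with input vector $w\in\mathbb F_q^n$ and $t$ output ports sends $Mw$, where $M$ is its $t\times n$ coding matrix. Every edge thus carries $g^{\mathrm T}x$ for some global encoding vector (GEV) $g$. A receiver *fails* if the GEVs that it hears have rank less than $Q$. The outage probability $\mathbb P_O$ is the probability that some receiver fails.

### B. RNC with a Randomness Budget

*Definition 2.1 (Scheme and Budget):* An RNC *scheme* specifies, for each $u$ and each pair $(n,t)$, a distribution $\mu_{n,t}$ on $t\times n$ matrices. Every intermediate node with $n$ inputs and $t$ outputs draws its matrix from $\mu_{n,t}$, independently of everything else. The scheme also specifies $G$, which may be random and may depend on $Q$ and on the whole network. The scheme has *budget* $\sigma$ if every $\mu_{n,t}$ has Shannon entropy at most $\sigma u$ bits.

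This includes every rule by which a node computes its matrix from its degrees and $\sigma$ random field elements. By Jensen's inequality, $m$ nodes with the same degrees all draw the same matrix with probability

$$\sum_M\mu_{n,t}(M)^m=\mathbb E\left[\mu_{n,t}(M)^{m-1}\right]\ge q^{-(m-1)\sigma}.\tag{1}$$

*Definition 2.2 (Reliability Gain):* The *gain* of a scheme at $(R,Q)$ is

$$\inf_{\mathcal G}\ \liminf_{u\to\infty}\ \left(-\log_q\mathbb P_O\right),$$

where $\mathcal G$ ranges over networks of max-flow at least $R$. The *wireline gain* restricts $\mathcal G$ to wireline networks.

In [4], the logarithm of the outage bound is divided by its value at rate $R$. That bound has order $1/q$, so the normalization is the same as ours.

## III. THE EXACT TRADEOFF FOR GENERAL NETWORKS

### A. The Optimal Reliability Gain

*Theorem 3.1:* Let $\sigma\ge1$ be real and let $2\le Q\le R$. The largest gain of a scheme with budget $\sigma$ is

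$$\mathcal D(\sigma,R,Q)=\min_{m\ge1}\left\{(m-1)\sigma+\left(\lceil R/m\rceil-Q+1\right)^+\right\},\tag{2}$$

where $m$ is an integer and $y^+=\max\{y,0\}$. For each $\sigma$, a single scheme attains (2) for all $R$ and $Q$.

*Proof:* See Appendix A. ∎

Each term of (2) describes one way to fail. Suppose that $m$ nodes hear the same $R$ edges and each sends $\lceil R/m\rceil$ symbols to the receiver. At a cost of $(m-1)\sigma$ in the exponent, they draw the same matrix. The max-flow then effectively falls to $\lceil R/m\rceil$, and the second summand pays for an ordinary rank failure.

Exploiting the symmetry of anonymous nodes is a classical idea [11]. The main difficulty in the converse is that a carefully designed scheme might avoid the ordinary failure. We exclude this by building, from the scheme's own nodes, a subnetwork with a nearly uniform random coefficient. This uses an exponential sum estimate of Bourgain and Glibichuk [12].

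For achievability, all nodes share a table of $\lfloor q^\sigma\rfloor$ matrices, and each picks one entry at random. The table is found by sampling, as in Newman's argument [13]. We must then show that no other pattern of coincidences, in any network, is more harmful than those in (2).

*Corollary 1:* Let $\sigma\ge1$ and $2\le Q\le R$.

1. The gain $d$ of E-RNC is attainable if and only if $\sigma\ge\min\{d,\lfloor R/2\rfloor\}$.
2. If $Q>\lceil R/2\rceil$, then $\mathcal D=\min\{\sigma,d\}$.
3. In all cases, $2\sqrt{\sigma R}-\sigma-Q+1\le\mathcal D\le2\sqrt{\sigma R}$.

*Proof:* The term $m=1$ equals $d$. Term $m$ is at least $d$ exactly when $(m-1)\sigma\ge\min\{d,R-\lceil R/m\rceil\}$. For $m=2$ this is the condition in 1). It implies the conditions for $m\ge3$, because $2\lfloor R/2\rfloor\ge R-1$.

In case 2), the second summand vanishes for all $m\ge2$. In 3), the lower bound follows from $m\sigma+R/m\ge2\sqrt{\sigma R}$, and the upper bound from $m=\lceil\sqrt{R/\sigma}\rceil$. □

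As an example, the optimal gains for $R=12$ are as follows.

| | $Q=2$ | $Q=4$ | $Q=7$ | $Q=10$ | $Q=12$ |
|---|---|---|---|---|---|
| $\sigma=1$ | 5 | 3 | 1 | 1 | 1 |
| $\sigma=2$ | 7 | 5 | 2 | 2 | 1 |
| $\sigma=4$ | 9 | 7 | 4 | 3 | 1 |
| $\sigma\ge6$, or E-RNC | 11 | 9 | 6 | 3 | 1 |

### B. An Explicit Scheme

Close to capacity, which is the regime emphasized in [4], no table is needed. Let $\sigma$ be a positive integer, and for $1\le k\le\sigma$ let $p_{i,k}$ be the $((i-1)\sigma+k)$-th prime. A node draws $z_1,\dots,z_\sigma$ independently and uniformly from $\mathbb F_q$. On input $(w_1,\dots,w_n)$, its $i$-th output is

$$\sum_{l=1}^nw_l\,\theta_i^{\,l-1},\qquad\text{where}\quad\theta_i=\sum_{k=1}^{\sigma}z_k^{\,p_{i,k}}.\tag{3}$$

The node need not know its out-degree, which was one of the design goals of [4].

*Theorem 3.2:* Consider a network of max-flow at least $R$, and let any $Q$ rows of $G$ be linearly independent, where $Q\le R$. Let the positive integers $n$, $t$ and $\ell$ bound the in-degrees and out-degrees of intermediate nodes and the number of such nodes on a path. Let $p$ be the $(\sigma t)$-th prime. Then scheme (3) satisfies

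$$\mathbb P_O\le D\left(\frac{Q\ell np}{q}\right)^{\min\{\sigma,d\}}.$$

*Proof:* See Appendix B. ∎

By Corollary 1, this exponent is optimal when $Q>\lceil R/2\rceil$. The proof uses the leading-term argument of Gabizon and Raz [9]. Sums of powers with coprime exponents were used for related purposes in [14][15].

## IV. THE TRADEOFF IN WIRELINE NETWORKS

In a wireline network no two nodes hear the same edge, so the example behind (2) is unavailable. Coincidences can still destroy rank, but more of them are needed.

*Theorem 4.1:* Let $2\le Q\le R$ and $h=\lceil\sqrt d\,\rceil$.

1. If $Q>h^2$, every scheme with budget $\sigma$ has wireline gain at most $(4h-2)\sigma$.
2. For $\sigma\ge1$, the scheme of Theorem 3.1 has wireline gain at least $\min\{d,\ 2(\sqrt d-1)\sigma\}$.

*Proof:* See Appendix C. ∎

Thus, for $d\ge2$ and $Q>h^2$, the budget required for wireline gain $d$ lies between

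$$\frac{d}{4h-2}\sim\frac{\sqrt d}{4}\qquad\text{and}\qquad\frac{d}{2(\sqrt d-1)}\sim\frac{\sqrt d}{2}.$$

The square root arises because $j$ coincidences can destroy rank of order $j^2$, and no more. The example applies one layer of nodes to the rows of an array of symbols and a second layer to its columns. When each layer uses a single matrix, the two operations commute and a bottleneck appears.

## V. CONCLUDING REMARKS AND FUTURE WORKS

We have determined the best reliability gain of RNC for every budget $\sigma\ge1$ and all rates $2\le Q\le R$ when broadcasting and repeating are allowed. For wireline networks near capacity, we have determined the budget needed to match E-RNC, up to a factor that tends to two as $d$ grows.

These results concern a fixed network and a growing field, with a budget that does not depend on a node's degrees. They do not cover nodes that use identifiers or adapt their coefficients to the GEVs they receive. Three questions remain open: an explicit scheme attaining (2) at low rates, the exact wireline tradeoff, and the tradeoff for networks of bounded in-degree.

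## APPENDIX

Implied constants may depend on the network, $Q$ and $\sigma$, but not on $q$.

### A. Proof of Theorem 3.1

**Achievability.** The source uses a Vandermonde matrix $G$, so that any $Q$ rows are independent once $q$ is large. For $x\ne0$, the vector $Gx$ then has $r\le Q-1$ zeros. Up to scaling, the number of messages with a given set of $r$ zeros is at most

$$2q^{\,Q-1-r}.\tag{4}$$

A *table* is a list of $S=\lfloor q^\sigma\rfloor$ infinite matrices over $\mathbb F_q$. Each node picks an entry uniformly and uses its top-left corner of the required size. This scheme has budget $\sigma$. In the analysis, we add fictitious inputs carrying zero and fictitious outputs heard by no one, so that all intermediate nodes have the same degrees $n,t$.

A partition $\mathcal P$ of $\mathcal I$ into classes has $j(\mathcal P)=|\mathcal I|-|\mathcal P|$ *ties*. Let $P_\beta(\mathcal P)$ be the probability that receiver $\beta$ fails when all nodes in a class $C$ use one matrix $X_C$, and the $X_C$ are independent and uniform.

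*Lemma A.1:* There are tables, one for each $u$, such that for every network and every $Q$,

$$\mathbb P_O=O\Big(\max_{\beta,\mathcal P}\ q^{-\sigma j(\mathcal P)}P_\beta(\mathcal P)\Big).$$

*Proof:* Fill the table with independent uniform symbols, and group the nodes by the index they pick. A partition $\mathcal P$ occurs with probability at most $S^{-j(\mathcal P)}$. Given the indices, the class matrices are independent and uniform. Hence the mean of $\mathbb P_O$ over tables satisfies the bound.

Now enumerate the countably many pairs (network, $Q$) by $i=1,2,\dots$. By Markov's inequality, the $i$-th outage probability exceeds $2^{i+1}$ times its mean with probability at most $2^{-i-1}$. For each $u$, some table avoids all these events. □

Achievability now follows from the next lemma. Its distinction between fresh and stale nodes is analogous to that between free and forced steps in [16].

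*Lemma A.2:* If $\sigma\ge1$ and $\mathcal P$ has $j$ ties, then $q^{-\sigma j}P_\beta(\mathcal P)=O(q^{-\mathcal D(\sigma,R,Q)})$.

*Proof:* Fix a topological order of the nodes and $R$ edge-disjoint paths to $\beta$. If $\beta$ fails, some message $x\neq0$ makes all its inputs zero.

When $x$ is sent, call a node *fresh* if its input vector lies outside the span of the input vectors of earlier nodes in its class. Call it *stale* if its input is nonzero and it is not fresh. The inputs and outputs of earlier nodes reveal $X_C$ only on that span. Therefore, given this history, the output of a fresh node is uniform.

The *pattern* of $x$ records the source edges carrying zero, the fresh and stale nodes, and the first zero edge on each of the $R$ paths. There are $O(1)$ patterns. Fix one, with $r$ zero source edges.

At least $R-r\ge1$ of the first zero edges leave intermediate nodes. Call these edges *marked*. Their origins have nonzero input, so are fresh or stale. From now on consider only classes with a marked edge. Let such a class $C$ have $R_C$ marked edges, $f_C\ge1$ fresh nodes and $s_C$ stale nodes, and put

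$$k_C=\left\lceil\frac{R_C}{s_C+1}\right\rceil .$$

By the pigeonhole principle, one of two cases holds.

**Case A:** The fresh nodes of $C$ together emit at least $k_C$ marked edges. Then $k_C$ specified output coordinates of fresh nodes must be zero.

**Case B:** Some stale node of $C$ emits at least $k_C$ marked edges. Its input is a nonzero linear combination of the inputs of earlier fresh nodes of $C$, and its output is the same combination of their outputs. Up to scaling, there are at most $2q^{f_C-1}$ such combinations. Fix one, and consider the last fresh node with a nonzero coefficient in it. Then $k_C$ specified output coordinates of that node are prescribed by earlier outputs.

Fix $x$ and a combination for each class in Case B. Exposing the nodes in order shows that all these requirements hold with probability at most $q^{-\sum k_C}$. Put

$$\nu=\sum_C(f_C-1),\qquad m=1+\max_Cs_C .$$

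Summing over the combinations, and over $x$ by (4), the pattern occurs for some $x$ with probability $O(q^{\,Q-1-r+\nu-\sum k_C})$.

The integer $r+\sum k_C$ is at least $r+(R-r)/m$, and hence at least $\lceil R/m\rceil$. Since probabilities are at most one, the pattern has probability $O(q^{-(\lceil R/m\rceil-Q+1-\nu)^+})$. Also $j\ge\sum_C(f_C+s_C-1)\ge\nu+m-1$. As $\sigma\ge1$,

$$\sigma j+\left(\lceil R/m\rceil-Q+1-\nu\right)^+\ge(m-1)\sigma+\left(\lceil R/m\rceil-Q+1\right)^+\ge\mathcal D(\sigma,R,Q).\qquad\square$$

**Converse.** We use the following special case of [12, Theorem 4], which is also stated in [17, Lemma 8]. The subfield hypothesis of that theorem is automatic here, because for prime $u$ the only proper subfield of $\mathbb F_q$ is $\mathbb F_2$.

*Lemma A.3 (Bourgain and Glibichuk):* For each $\epsilon>0$ there are an integer $L$ and $\tau>0$ with the following property. For all large primes $u$, all sets $A_1,\dots,A_L\subseteq\mathbb F_q^*$ of size at least $q^\epsilon$, and all nontrivial additive characters $\psi$,

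$$\Big|\sum_{a_1\in A_1,\dots,a_L\in A_L}\psi(a_1\cdots a_L)\Big|\le q^{-\tau}\,|A_1|\cdots|A_L| .$$

Suppose that $\xi_1,\dots,\xi_L$ are independent and take each value with probability at most $q^{-\epsilon}$. For large $q$, each of them, conditioned on being nonzero, is a mixture of uniform distributions on sets of size $\lceil q^{\epsilon/2}\rceil$. Some $\xi_l$ vanishes with probability at most $Lq^{-\epsilon}$. Hence, for suitable $L$ and $\tau>0$ depending only on $\epsilon$, and all large primes $u$,

$$\left|\mathbb E\,\psi(\xi_1\cdots\xi_L)\right|\le q^{-\tau}\quad\text{for all nontrivial }\psi.\tag{5}$$

Fix a scheme with budget $\sigma$ and an integer $m\ge1$, and put $k=\lceil R/m\rceil$. We may assume that the gain is positive. Let $(a,b)$ have distribution $\mu_{2,1}$. In all the networks below, the source has $R$ edges $e_1,\dots,e_R$.

**Step 1: Two-input nodes must randomize.** A *chain* on a list of edges is a sequence of nodes with two inputs and one output. The first node hears the first two edges. Each later node hears the previous output and the next edge, in this order.

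Take $R$ separate chains on $e_1,\dots,e_R$, and let a receiver hear their final outputs. The max-flow is $R$. The receiver has rank at most $1<Q$ if all nodes draw the same pair. The same holds if the last node of each chain draws $a=0$. Exchanging the ports gives a network with the same conclusion for $b=0$. Since the gain is positive, there is $\epsilon>0$ such that for large $u$,

$$\max_{a_0,b_0}\Pr[(a,b)=(a_0,b_0)]\le q^{-\epsilon},\qquad\Pr[ab=0]=o(1).\tag{6}$$

**Step 2: A multiplier.** Take two source edges whose GEVs $g,g'$ are linearly independent. Let $\pi=\max_c\Pr[a+b=c]$. We can restrict $u$ to an infinite set of primes along which one of the following cases holds.

*(i) $\pi\le q^{-\epsilon'}$ for a fixed $\epsilon'>0$.* Start from $g'_0=g'$, and let node $l$ hear the edge with GEV $g'_{l-1}$ on both ports. After $L$ nodes, the GEV is $g'_L=\prod_l(a_l+b_l)\,g'$.

*(ii) $\pi=q^{-o(1)}$, attained at $c$.* Build the same sequence $g'_l$. Build a second sequence with $g_0=g$, whose $l$-th node outputs $g_l=a_lg_{l-1}+b_lg'_{l-1}$. Condition on all nodes of both sequences having coefficient sum $c$, an event of probability $q^{-o(1)}$. Then $g'_l=cg'_{l-1}$ and $g_l-g'_l=a_l(g_{l-1}-g'_{l-1})$, so

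$$g_L=c^Lg'+a_1\cdots a_L\,(g-g').$$

The $a_l$ remain independent. By (6), each takes any value with conditional probability at most $q^{-\epsilon}/\pi\le q^{-\epsilon/2}$.

Choose $L$ so that (5) applies. In either case we obtain a fixed subnetwork, the *multiplier*. On an event of probability $q^{-o(1)}$, its output GEV is $\bar g+\xi\delta$, where $\bar g$ and $\delta\ne0$ are determined by $g,g'$. Conditionally on that event, $|\mathbb E\psi(\xi)|\le q^{-\tau}$ for all nontrivial $\psi$.

**Step 3: Mixers.** Fix an integer $K\ge2/\tau$. For $i=1,\dots,R$, *mixer* $i$ is a chain on $e_i$ and the outputs of $K$ new multipliers. Condition on the events of Step 2. Condition also on the coefficients of the chains, which by (6) are all nonzero with probability $1-o(1)$.

The matrix whose rows are the $R$ output GEVs is then

$$H=H_0+\zeta\delta^{\mathrm T}.$$

Here $H_0$ is fixed and the coordinates $\zeta_i$ are independent. Each $\zeta_i$ is a combination, with nonzero coefficients, of $K$ independent copies of $\xi$. Its nontrivial Fourier coefficients therefore have modulus at most $q^{-2}$. By Fourier inversion, it takes every value with probability at least $1/(2q)$. So every event for $\zeta$ has at least $2^{-R}$ times its probability under the uniform distribution.

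**Step 4: The outage.** Add $m$ nodes with $R$ inputs and $k$ outputs, each hearing the $R$ mixer outputs in the same order. A receiver hears all their $mk\ge R$ outputs. The max-flow is $R$, as we can route path $i$ through $e_i$ and mixer $i$. By (1), the $m$ nodes draw a common matrix $A$ with probability at least $q^{-(m-1)\sigma}$, independently of $H$. The receiver's rank is then that of $AH$.

Fix $A$, and suppose that $\zeta$ is uniform. Let $V=\{x:\delta^{\mathrm T}x=0\}$, and choose $x_0$ with $\delta^{\mathrm T}x_0=1$. On $V$ we have $AH=AH_0$. If this map is not injective on $V$, the receiver fails.

Otherwise $AH_0V$ is a $(Q-1)$-dimensional subspace of the image of $A$. The vector $AHx_0=AH_0x_0+A\zeta$ is uniform on that image. It lies in $AH_0V$, and so causes failure, with probability

$$q^{\,Q-1-\operatorname{rank}A}\ge q^{-(k-Q+1)^+}.$$

It remains to supply the two edges of Step 2, since $G$ may depend on the network. We include one copy of the whole construction, with its own receiver, for every pair of source edges. Condition on $G$. If $G$ has no two independent rows, outage is certain. Otherwise the argument applies to one of the copies. Thus, in one fixed network and for infinitely many $u$,

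$$\mathbb P_O\ge q^{-(m-1)\sigma-(k-Q+1)^+-o(1)}.$$

The gain is therefore at most term $m$ of (2), for every $m$. ∎

### B. Proof of Theorem 3.2

We first show that each algebraic relation on a node's random symbols spoils at most one of its outputs.

*Lemma A.4:* Let $K'=K(z_1,\dots,z_\sigma)$ be a field extension of transcendence degree $\sigma-c\ge1$ over $K$, and define $\theta_1,\dots,\theta_t$ by (3). One can discard at most $c$ of the indices $1,\dots,t$ so that the following holds. For any linearly independent $f_1,\dots,f_\rho\in K[T]$ and any $\kappa$ remaining indices $i$, the matrix $(f_s(\theta_i))$ has rank $\min\{\rho,\kappa\}$.

*Proof:* Let $\{z_k:k\in J\}$ be a transcendence basis. Give its elements positive weights $\omega_k$ with pairwise irrational ratios. Weighted degree on $K(z_k:k\in J)$ is the negative of a real valuation that is trivial on $K$. Extend this valuation to the finite extension $K'$, and call its negative $\omega$. Put $\omega_k=\omega(z_k)$ for all $k$, with $\omega(0)=-\infty$. Let $J^+=\{k:\omega_k>0\}$, which contains $J$.

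Label each pair $(i,k)$ with $i\le t$ and $k\in J^+$ by $p_{i,k}\omega_k$. Join each set of equally labelled pairs by a tree, obtaining a forest $\Phi$. Project each edge $\{(i,k),(i',k')\}$ of $\Phi$ to an edge $\{k,k'\}$ of a multigraph on $J^+$.

This multigraph has no cycle or loop. Otherwise, multiplying the relations $\omega_k/\omega_{k'}=p_{i',k'}/p_{i,k}$ around it would give a product of ratios of primes equal to $1$. But the corresponding edges of $\Phi$ have a leaf, whose prime occurs exactly once in the product. Moreover, no component contains two elements of $J$, since their weights have irrational ratio. Hence $\Phi$ has at most $|J^+|-|J|\le c$ edges.

Root each tree of $\Phi$, and discard the index $i$ of every non-root pair $(i,k)$. At most $c$ indices are discarded, and all labels at the remaining indices are distinct. For those indices, the numbers $\omega(\theta_i)=\max_kp_{i,k}\omega_k$ are therefore positive and distinct.

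By elimination over $K$, we may assume that the $f_s$ have distinct degrees. We have $\omega(f_s(\theta_i))=\omega(\theta_i)\deg f_s$. By the strict rearrangement inequality, the determinant of each square submatrix has a unique term with largest $\omega$. It is therefore nonzero. □

Put $c_0=\min\{\sigma,d\}$ and $N=\sigma|\mathcal I|$, and fix a receiver. The $Q\times Q$ minors of its matrix of GEVs are polynomials of degree at most $\Delta=Q\ell np$ in the $N$ random symbols. Let $Y$ be their common zero set over $\overline{\mathbb F}_q$. We claim that every component of $Y$ has codimension at least $c_0$.

Suppose that a component has codimension $c<c_0$, and run the code over its function field $\mathbb K$. Order the nodes topologically. Let $K_v$ be the field generated over $\overline{\mathbb F}_q$ by the random symbols of the nodes before $v$. The symbols of $v$ have transcendence degree $\sigma-c_v$ over $K_v$, where $\sum_vc_v=c<\sigma$. Applying Lemma A.4 at each node discards at most $c$ edges in total.

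Some nonzero $x\in\mathbb K^Q$ makes all inputs of the receiver zero. Take the first zero edge on each of $R$ edge-disjoint paths, and retain those that were not discarded. At least $R-c\ge Q$ edges are retained. We show that their GEVs are independent. This is a contradiction, because they all annihilate $x$.

The retained source edges number at most $Q-1$, so their GEVs are independent. Now let $v$ emit $\kappa\ge1$ retained edges. Let $W\subseteq\mathbb K^Q$ be the subspace annihilated by the retained edges that leave the source or earlier nodes. It contains $x$ and has a basis over $K_v$.

Regard input vectors of $v$ as polynomials, as in (3). The input map of $v$ is defined over $K_v$, so the image of $W$ has a basis $f_1,\dots,f_\rho\in K_v[T]$. The image of $x$ is a nonzero polynomial that vanishes at the $\kappa$ retained points $\theta_i$. Hence the evaluation matrix has rank less than $\rho$, and by Lemma A.4 its rank is $\kappa$. The retained edges of $v$ thus impose $\kappa$ independent conditions on $W$. Induction over $v$ proves the claim.

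By the claim, we can successively choose $c_0$ linear combinations of the minors, over $\overline{\mathbb F}_q$, whose common zero set has dimension at most $N-c_0$. By Bézout's inequality, the degrees of its components sum to at most $\Delta^{c_0}$. An irreducible affine variety of dimension $s$ and degree $e$ has at most $eq^s$ points in $\mathbb F_q^N$ [18]. So the receiver fails with probability at most $(\Delta/q)^{c_0}$. A union bound over the receivers completes the proof. ∎

### C. Proof of Theorem 4.1

**Part 1.** Take $2h$ *row nodes* with $h$ inputs and $2h$ outputs, and $2h$ *column nodes* with $2h$ inputs and $h$ outputs. Join output $i'$ of row node $i$ to input $i$ of column node $i'$. Join the source to each row input, and each column output to the receiver, through a separate node with one input and one output. Finally, add $(R-2h^2)^+$ disjoint two-edge paths from the source to the receiver.

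This network is wireline. An $h$-regular bipartite subgraph between the two layers supports $2h^2$ edge-disjoint paths, so the max-flow is at least $R$.

By (1), with probability at least $q^{-(4h-2)\sigma}$, all row nodes draw one matrix $B$ and all column nodes draw one matrix $A$. Let $Y$ be the $2h\times h$ array whose rows are the inputs of the row nodes. The outputs of the column nodes form the array $AYB^{\mathrm T}$, which is a linear function of the $h\times h$ array $AY$. The receiver's rank is therefore at most

$$h^2+(R-2h^2)^+=\max\{h^2,\ R-h^2\}<Q .$$

This proves Part 1.

**Part 2.** We keep the notation of Lemma A.1. Put $\Lambda_0=0$, and $\Lambda_j=\lfloor(j+2)^2/4\rfloor$ for $j\ge1$.

*Lemma A.5:* In a wireline network, a partition with $j$ ties satisfies $P_\beta(\mathcal P)=O(q^{-(d-\Lambda_j)^+})$.

*Proof:* Fix $x\neq0$ with $r$ zero source edges. Let $\mathcal E$ be the set of all edges, including the fictitious ones. A *run* is the vector in $\mathbb F_q^{\mathcal E}$ of symbols sent for message $x$.

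For a class $C$ and a port, the symbols at that port of the nodes of $C$ form a *port vector* in $\mathbb F_q^C$. Let $L_C$ be the span of the input port vectors, and let $f_C=\dim L_C$. The output port vectors also lie in $L_C$.

Fix a family $(L_C)$ arising from some run in which $\beta$ hears only zeros. Define two subspaces of $\mathbb F_q^{\mathcal E}$:

- $U$ consists of the vectors that vanish on source edges and fictitious inputs, and whose output port vectors lie in the spaces $L_C$.
- $W$ consists of the vectors that vanish on the edges heard by $\beta$, and whose input port vectors lie in the spaces $L_C$.

A possible run with this family imposes $f_C$ independent equations on each row of $X_C$. It therefore has probability $q^{-t\sum f_C}=q^{-\dim U}$. Any two such runs that vanish at $\beta$ differ by an element of $U\cap W$. Their total probability is at most

$$q^{-(\dim U-\dim(U\cap W))}.\tag{7}$$

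To bound this exponent, we use the Shapley value [19] of a rank function. For a subspace $V$ of a coordinate space, order the coordinates uniformly at random. Let $\varphi_V(e)$ be the probability that $e$ is the first nonzero coordinate of some vector of $V$. Then $\sum_e\varphi_V(e)=\dim V$, and $\varphi_V(e)$ is nondecreasing in $V$. For a direct sum over disjoint blocks of coordinates, $\varphi$ can be computed within each block.

The space $U$ is such a direct sum. So is $W$, because each edge is heard by at most one port. Put $\varphi(v)=\varphi_{L_C}(v)$ for $v\in C$, and $\varphi(\beta)=0$. An edge $e$ from $v\in\mathcal I$ to $v'\in\mathcal I\cup\{\beta\}$ then has $\varphi_U(e)=\varphi(v)$ and $\varphi_W(e)=\varphi(v')$. By monotonicity,

$$\dim U-\dim(U\cap W)\ge\sum_e\left(\varphi_U(e)-\varphi_W(e)\right)^+ .$$

At least $R-r$ of the $R$ edge-disjoint paths to $\beta$ start with a nonzero symbol. By telescoping, each contributes at least $\varphi(v_1)$ to this sum, where $v_1$ is its first intermediate node. These first nodes are distinct, since there are no parallel edges, and their classes have $f_C\ge1$. Put

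$$s=\sum_{C:\,f_C\ge1}(|C|-f_C).$$

Since $\sum_{v\in C}(1-\varphi(v))=|C|-f_C$, the probability (7) is at most $q^{-(R-r-s)}$.

Let $f=\max_Cf_C\ge1$. The number of families with the given dimensions is $O(q^{\sum f_C(|C|-f_C)})$, which is $O(q^{fs})$. Also $j\ge s+f-1$, which gives $(f+1)s\le\Lambda_j$. Summing over families, and over messages by (4), we obtain

$$P_\beta(\mathcal P)=O\left(q^{\,Q-1-R+\Lambda_j}\right)=O\left(q^{-(d-\Lambda_j)}\right).$$

The lemma follows, since $P_\beta(\mathcal P)\le1$. □

By Lemmas A.1 and A.5, the wireline gain is at least $\min_{j\ge0}\{\sigma j+(d-\Lambda_j)^+\}$. Put $j_0=2(\sqrt d-1)$. Terms with $j\ge j_0$ are at least $\sigma j_0$.

For $j<j_0$, we have $\Lambda_j\le jd/j_0$. This is clear for $j=0$, and for $j=1$ it is equivalent to $(\sqrt d-2)^2\ge0$. For $j\ge2$ it holds because $(j+2)^2/(4j)$ increases on $[2,\infty)$ and equals $d/j_0$ at $j_0$. Hence

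$$\sigma j+d-\Lambda_j\ \ge\ \frac{j}{j_0}\,\sigma j_0+\Big(1-\frac j{j_0}\Big)d\ \ge\ \min\{\sigma j_0,\ d\}.$$

This proves Part 2. ∎
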